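# Sparse Gaussian Process Attitude Control with Exponential Forgetting Can Lose Its Set Point in Time Logarithmic in the Inverse Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive sparse Gaussian process (GP) controllers fix their inducing points and update the weights by least squares with a forgetting factor $\lambda<1$. One expects their pointing error to vanish with the noise level $\sigma$ when nothing is left to learn. This paper shows that it need not. A rigid spacecraft starts at rest at its set point with an exact model, under white Gaussian torque and label noise of size $\sigma$. The squared exponential kernel depends on the state only and is shared by the three axes. Each prediction is made before the label of that period arrives. For every $\lambda\in(0,1)$, all locally stabilizing PD gains and almost every placement of $M\ge11$ inducing points, the pointing error exceeds a fixed constant within $(4+o(1))\log(1/\sigma)/\log(1/\lambda)$ samples, with probability bounded away from zero as $\sigma\to0$. The constant 4 is exact. For any inducing points, torque bursts occupy an $O(1/\log(1/\sigma))$ fraction of the samples. Four equally spaced points on a rate axis attain this order on the linearized plant, provided the PD loop has spectral radius below $\lambda^2$. On the nonlinear plant, the same design has a long-run mean square peak pointing error of order at least $1/\log(1/\sigma)$.

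**Index Terms:** Attitude control, bursting, exponential forgetting, Gaussian process, performance limitation.

## I. INTRODUCTION

After capturing a noncooperative target, a servicing spacecraft must hold the attitude of the combined vehicle for long periods with a poorly known model. For this task, Liu *et al.* in [1] have proposed a *recursive online sparse GP* (ROSGP) controller. Its inducing points and predictive variance are computed offline, and its weights are updated by least squares with exponential forgetting. They state a uniform bound on the regression error and deduce an ultimate bound on the pointing error. An update of the same type is used for ground vehicles in [2]. This paper asks whether such guarantees can be improved to ones that vanish with the noise.

Adaptive loops without sufficient excitation are known to burst [3]. Tsakalis in [4] has derived worst-case performance limits for a wide class of estimators. Xu and Li in [5] have destabilized a least-squares regulator with arbitrarily small, specially designed disturbances. Gu *et al.* in [6] have discussed covariance windup for large nonlinear dictionaries as a risk, without claiming a divergence theorem.

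A second line of work concerns plants with superlinear growth. Guo in [7] has shown that $y_{t+1}=\theta y_t^b+u_t+w_{t+1}$, with unknown $\theta$, is stabilizable exactly when $b<4$. Xie and Guo in [8] have given an impossibility criterion for several unknown power terms. Li and Lam in [9] have proved it sharp, and Liu in [10] has treated an unknown input gain. Separately, Gaussian kernel methods are known to become polynomial methods when the data occupy a small region [11], [13], with a degree selected by the regularization [12].

Neither line of work settles the question for the ROSGP:

(*i*) The worst-case results select the disturbance. They do not determine whether, or how soon, vanishing white noise causes a failure.

(*ii*) The impossibility results need unbounded regressors and unknown parameters. Gaussian kernels are bounded, and the plant considered here is known and already stabilized.

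The observation behind this paper is that accurate regulation confines the data to a region of size $\sigma$. Once the initial regularization has been forgotten, the GP acts there as a polynomial regression whose coefficients are set by noise. The divergence mechanism of [8] then starts at scale $\sigma$ and reaches scale one. In the setting of Section II, the contributions are as follows:

1) For almost every set of $M\ge11$ inducing points, a pointing error of fixed size occurs by sample $4\log(1/\sigma)/\log(1/\lambda)+O(\log\log(1/\sigma))$ with probability bounded away from zero. A substantially earlier failure is unlikely (Theorem 1).

2) For any inducing points, the long-run burst frequency is $O(1/\log(1/\sigma))$ (Theorem 2).

3) Four equally spaced points on a rate axis, with a PD loop of spectral radius below $\lambda^2$, attain this order on the linearized plant. On the nonlinear plant they cause pointing errors of fixed size at least this often (Theorem 3).

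Section II formulates the problem, and Section III describes the GP near the set point. Section IV proves the main results. Section V discusses design consequences, and Section VI concludes.

*Notation*: $|\cdot|$ is the Euclidean norm, $L=\log(1/\sigma)$ and $\kappa=\log(1/\lambda)$. All design parameters stay fixed as $\sigma\to0$, and all statements are for sufficiently small $\sigma$. The positive constants $c,C$ may change from line to line. They depend on the design, but not on $\sigma$ or on time.

## II. PROBLEM FORMULATION

### A. Closed-Loop Model

The attitude quaternion $Q=(q_0,q)$ and the angular velocity $\omega$ satisfy
$$\dot Q=\tfrac12Q\otimes(0,\omega),\qquad J\dot\omega=-\omega\times J\omega+u+\tau_{\rm d}.$$
The set point is $Q=\mathbf 1$, $\omega=0$. Let $x=(q,\omega)\in\mathbb R^6$ and $x_k=x(kT_{\rm s})$. During the $k$th sampling period, the controller of [1] applies
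$$u_k=-\zeta_{\rm p}(x_k)q_k-\zeta_{\rm d}(x_k)\omega_k-J\mu_k(x_k)+\omega_k\times J\omega_k .\tag{1}$$
The gains are written as functions of $x$, which covers scheduling by a frozen predictive variance. The GP mean is $\mu_k(x)=\alpha_k^\top\phi(x)$ with $\alpha_k\in\mathbb R^{M\times3}$ and
$$\phi_a(x)=\exp\big(-\tfrac12(x-x^a)^\top\Lambda^{-1}(x-x^a)\big).$$
The $M$ inducing points $x^a$ are distinct, and $\Lambda\succ0$ is diagonal. Starting from $\Phi_0=\varsigma I$, $\varsigma>0$, and $\alpha_0=0$, the update is
$$\Phi_{k+1}=\lambda\Phi_k+\phi(x_k)\phi(x_k)^\top,\qquad \alpha_{k+1}=\alpha_k+\Phi_{k+1}^{-1}\phi(x_k)\big(y_k-\mu_k(x_k)\big)^\top .\tag{2}$$

This is a causal special case of [1], in which the kernel does not depend on the torque and is shared by the three outputs. The label $y_k$ is the residual acceleration under $u_k$, so it is first used in computing $u_{k+1}$. Section V shows that this timing matters.

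**Assumption 1.** The inertia $J$ is exact, and the spacecraft starts at the set point. During period $k$, $\tau_{\rm d}=Jw_k$ and $y_k=w_k+\epsilon_k$, where all $w_k,\epsilon_k$ are independent $\mathcal N(0,\sigma^2I_3)$.

Thus the function to be learnt is zero, and the initial model is correct. The state is a deterministic function of the past uncompensated accelerations
$$s_k=w_k-\mu_k(x_k).$$
Near the set point, write $x_{k+1}=F(x_k,s_k)$. For gains that are Lipschitz near $0$,
$$F(x,s)=Ax+Bs+O(|x|^2+|s|^2),\qquad B=\big[\tfrac14T_{\rm s}^2I_3\ \ \ T_{\rm s}I_3\big]^\top,\tag{3}$$
and the $s$-derivatives of $F$ are continuous in $(x,s)$. The pair $(A,B)$ is a sampled double integrator under state feedback, so $[B\ \ AB]$ is invertible.

**Condition 1.** The gains are bounded, measurable and Lipschitz near $0$, and $A$ has spectral radius below one.

Let $\mathcal H$ be the span of the $\phi_a$. Two kinds of dictionary are considered.

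**Condition 2** (Case I). $\mathcal H$ has a four-dimensional subspace on which $f(0)=0$, $\nabla f(0)=0$, and the map $f\mapsto B^\top\nabla^2f(0)B$ is injective.

**Condition 3** (Case II). $M=4$, and the inducing points lie on the $\omega_1$ axis at $\omega_1=a\omega_*$, $a=0,1,2,3$, where $\omega_*\neq0$.

**Lemma 1.** For $M\ge11$, Condition 2 holds for Lebesgue almost every placement of the inducing points.

*Proof.* Put $\chi^a=\Lambda^{-1}x^a$. The elements of $\mathcal H$ are the functions
$$f(x)=e^{-x^\top\Lambda^{-1}x/2}\sum_a\theta_ae^{x^\top\chi^a}.$$
If $\sum\theta_a=0$ and $\sum\theta_a\chi^a=0$, then $f(0)=0$, $\nabla f(0)=0$ and $\nabla^2f(0)=\sum\theta_a\chi^a\chi^{a\top}$. The polynomials $1,\chi_1,\dots,\chi_6$ and four upper-triangular entries of $B^\top\chi\chi^\top B$ are linearly independent. Their evaluation matrix at eleven points is therefore almost always nonsingular. In that case the first seven moments of $\theta$ can be set to zero and the last four prescribed freely. ∎

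### B. Performance Measures

The peak pointing error in period $k$ is
$$p_k=\max\{|Q(t)-\mathbf 1|:\ kT_{\rm s}\le t\le(k+1)T_{\rm s}\}.$$
Fix a small $r>0$, independent of $\sigma$, for which Lemmas 2 and 4 hold. A *burst* is a period with $|s_k|>r$. Period $k$ is *regular* if $q_0(kT_{\rm s})>0$, $|x_k|\le r$ and $|s_k|\le r$.

**Lemma 2.** Let Condition 1 hold, and let $e^{-\gamma}<1$ exceed the spectral radius of $A$. For all small $r$:

(a) If $q_0>0$ and $|x_j|\le r$ at time $j$, and there is no burst in $[j,k)$, then, with $C$ independent of $r$,
$$|x_k|\le Ce^{-\gamma(k-j)}|x_j|+C\sum_{i=j}^{k-1}e^{-\gamma(k-1-i)}|s_i|.\tag{4}$$

(b) There is $p_*>0$, independent of $\sigma$, such that every irregular period has $p_k\ge p_*$.

*Proof.* For (a), choose a norm in which $\|A\|<e^{-\gamma}$ and absorb the remainder in (3).

For (b), let $Ja$ be the constant total torque in the period, and shift its start to $t=0$. For $h\le T_{\rm s}$ put $m=|\omega(0)|h+|a|h^2$. Rescaling time by $h$ shows that, if $m$ is at most a small constant $m_0$, then on $[0,h]$
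$$Q(t)-Q(0)=\tfrac12Q(0)\otimes\big(0,\ \omega(0)t+\tfrac12at^2\big)+O(m^2).$$
Hence $2p_k\ge cm$. The largest admissible $h$ gives $p_k\ge c\min(1,|\omega(0)|+|a|)$. A small $p_k$ therefore forces $Q-\mathbf 1$, $\omega_k$ and $a$ to be small, and then $s_k$ is small by (1). ∎

Without the GP term, a burst has probability at most $Ce^{-c/\sigma^2}$ per period. The objective is to determine what replaces this estimate when the GP is active.

## III. GAUSSIAN PROCESS LEARNING NEAR THE SET POINT

### A. Rescaled Kernel Basis

Put $z_k=x_k/\sigma$ and $\hat s_k=s_k/\sigma$. For $f=\theta^\top\phi$, define
$$\|f\|_k^2=\theta^\top\Phi_k\theta=\varsigma\lambda^k|\theta|^2+\sum_{i<k}\lambda^{k-1-i}f(x_i)^2 .$$
Also define
$$\ell_k=\lambda^{-1}\phi(x_k)^\top\Phi_k^{-1}\phi(x_k),\qquad \delta_k=\tfrac12\log(1+\ell_k),$$
$$Y_k^2=1+\sigma^{-2}\sum_{i<k}\lambda^{k-1-i}|y_i|^2,\qquad N_k=Y_k+|w_k|/\sigma .$$
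Then $\mathbb EN_k^2\le C$. The normal equations and the Cauchy–Schwarz inequality give
$$|\mu_k(x_k)|\le\sigma Y_k\sqrt{\ell_k},\qquad\max(1,|\hat s_k|)\le N_ke^{\delta_k}.\tag{5}$$
The matrix determinant lemma gives
$$\det\Phi_{k+1}=\lambda^Me^{2\delta_k}\det\Phi_k.\tag{6}$$

As in [14], choose a basis $\psi_a$ of $\mathcal H$ graded by the order $d_a$ of vanishing at $0$. Some basis functions are called *active*.

*Case I.* Let $\mathcal N_j$ be the space of weight vectors whose function vanishes to order at least $j$. The $\phi_a$ are analytic and linearly independent, so $\mathcal N_j=\{0\}$ for large $j$. Take an orthonormal basis of each $\mathcal N_j\ominus\mathcal N_{j+1}$. The map in Condition 2 vanishes on $\mathcal N_3$. Four basis functions of order two can therefore be chosen so that it is injective on their span. These four are active.

*Case II.* Put $\xi(x)=\exp(\omega_*\omega_1/\Lambda_{44})-1$ and $\psi_a=\phi_0\,\xi^a$ for $a=0,\dots,3$, where $\phi_0$ is centered at the origin. The functions $\psi_1,\psi_2,\psi_3$ are active. Write $v_k=\xi(x_k)/\sigma$.

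In both cases the leading homogeneous forms $\psi_a^0$ are linearly independent. Let $\Psi(x)=(\sigma^{-d_a}\psi_a(x))_a$ and $d=\max d_a$. Then
$$|\Psi(\sigma z)|\le C(1+|z|)^d,\qquad \Psi(\sigma z)\to(\psi_a^0(z))_a\ \text{ locally uniformly as }\sigma\to0.\tag{7}$$
Write $\Psi_k=\Psi(x_k)$, and let $h_k$ be its subvector of active entries. The matrix $G_k$ of $\|\cdot\|_k^2$ in the basis $\Psi$ satisfies $G_{k+1}=\lambda G_k+\Psi_k\Psi_k^\top$. In Case I, $G_0=\varsigma\,{\rm diag}(\sigma^{-2d_a})$.

### B. Conditional Distribution of the Prediction

The proofs in [7], [8] rely on a Gaussian prior for the unknown parameter. Here the parameter is zero, and the label noise has to supply the randomness. Let $\mathcal F_k$ be generated by $(w_i,\epsilon_i)_{i<k}$, and $\mathcal G_k$ by $(s_i)_{i<k}$. For a scalar sequence $\eta$, let $\mu_i^\eta$ be the estimate that (2) produces from the actual states and the labels $\eta$. Put
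$$\mathcal E_k(\eta)=\sum_{i<k}\Big(\mu_i^\eta(x_i)^2+\big(\eta_i-\mu_i^\eta(x_i)\big)^2\Big).$$

**Lemma 3.** Under Assumption 1, given $\mathcal G_k$, the vector $\mu_k(x)$ is Gaussian with covariance $\sigma^2V_k(x)I_3$, where
$$V_k(x)=\sup_{\eta\neq0}\mu_k^\eta(x)^2/\mathcal E_k(\eta).$$
Consequently, $\hat s_k$ is conditionally Gaussian with covariance $\nu_k^2I_3$, where $\nu_k^2=1+V_k(x_k)$.

*Proof.* The joint density of $(s_i,y_i)_{i<k}$ is proportional to
$$\exp\Big(-\frac1{2\sigma^2}\sum_{i<k}\big(|s_i+\mu_i(x_i)|^2+|y_i-s_i-\mu_i(x_i)|^2\big)\Big).$$
Fixing the $s_i$ fixes the states. Each coordinate of $\mu_i$ is then a linear function of the earlier labels of that coordinate. The three label sequences are therefore conditionally independent and Gaussian, each with precision form $\mathcal E_k/\sigma^2$. The stated supremum is the variance of a linear functional under this law, divided by $\sigma^2$. Finally, $w_k$ is independent of $\mathcal F_k$. ∎

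**Lemma 4.** Let $r$ be small, and let $x$ lie in the ball of radius $Cr$ given by (4). Let $s$ be Gaussian with any mean and covariance $\sigma^2\nu^2I_3$, and put $x^+=F(x,s)$. In Case I, for every combination $f$ of the active $\psi_a$ with a unit coefficient vector,
$$\mathbb P\{|s|\le r,\ |f(x^+)|\le\theta\sigma^2\nu^2\}\le C\sqrt\theta .$$
In Case II, for every real $a$,
$$\mathbb P\{|s|\le r,\ |\xi(x^+)-a|\le\theta\sigma\nu\}\le C\theta .$$

*Proof.* The $s$-Hessian of $f(F(x,s))$ tends to $B^\top\nabla^2f(0)B$ as $(x,s)\to0$, uniformly in $f$. By injectivity, there is a direction, depending only on $f$, in which the second derivative has modulus at least $c$ throughout $|s|\le r$. On every line in that direction, the set in question has length at most $C\sigma\nu\sqrt\theta$. The conditional density on the line is at most $1/(\sigma\nu)$. Case II follows in the same way from $|\partial\xi(F(x,s))/\partial s_1|\ge c$. ∎

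## IV. LIMITS OF THE LEARNING CONTROLLER

Assumption 1 and Condition 1 hold throughout this section. The two cases are treated together by means of a starting time $t_0$, a starting event $\mathcal S$ and a forgetting time $k_*$.

In Case I, $t_0=0$, $\mathcal S$ is the sure event, and $k_*=\lceil4L/\kappa\rceil$.

In Case II, $t_0$ is any deterministic time. For a fixed $R$, on which constants may depend,
$$\mathcal S=\{q_0(t_0T_{\rm s})>0,\ |z_{t_0}|\le R,\ Y_{t_0}\le R,\ G_{t_0}\succeq I/R\}.$$
Put $U=\max(1,(G_{t_0})_{33})$ and $k_*=t_0+\lceil\kappa^{-1}\log U\rceil$. Since $\psi_3$ is bounded, $k_*-t_0\le6L/\kappa+C$. Hölder's inequality for the data term, together with $\lambda^k\sigma^{-2a}\le(\lambda^k\sigma^{-6})^{a/3}$ for the initial term, gives
$$(G_{t_0})_{aa}\le CU^{2/3},\qquad a=0,1,2.\tag{8}$$

### A. The Quiet Phase

Until time $k_*$, old information suppresses the terms of order at least two in Case I and the cubic term in Case II. The next lemma shows that the remaining terms are unlikely to produce a burst.

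**Lemma 5.** There are $b,n_*>0$ with the following property. Let $n\ge n_*$ and $t_1=\max(t_0,k_*-n)$. On $\mathcal S$, with probability at least $1-Ce^{-bn}$ given $\mathcal F_{t_0}$, one has $|s_i|\le\sigma^{2/3}$ for $t_0\le i<t_1$, and
$$|z_{t_1}|+Y_{t_1}+\sum_{i=t_0}^{t_1-1}\lambda^{t_1-1-i}|\Psi_i|^2\le C_n,\qquad |f(\sigma z)|\le C_n(1+|z|)^3\|f\|_{t_1}\tag{9}$$
for all $f\in\mathcal H$ and all $z$. The constant $C_n$ does not depend on $\sigma$.

*Proof.* The case $t_1=t_0$ is immediate. Otherwise put
$$\beta_i=b(k_*-i),\qquad m_i=\log\max(1,|\hat s_i|).$$
Call an index $i\ge t_0$ *loud* if $m_i>\beta_i$. Call a time $t\ge t_0$ *calm* if no index in $[t-n_0,t)$ is loud. Here $n_0\ge148$ depends only on $A$ and is fixed in Step 3. The time $t_0$ is calm.

Three constants are chosen in order: first $K$, then $b\le1$ small, then $n_*$ large. The constants in the estimates of Steps 2 and 3 depend on none of them.

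*Step 1: A likely event.* Require the following at all times $t\in[t_0,t_1]$:

- $N_t\le e^{\beta_t/2}$.
- In Case I, if $t\ge n_0$ is calm, then the $21\times21$ matrix $E_t$ with rows $(\hat s_i^\top,\dots,\hat s_{i+6}^\top)$, $i=t-n_0+7j$, $0\le j\le20$, has least singular value at least $e^{-441\beta_t}$.
- In Case II, if $t\ge t_0+2$ and there is no burst in $[t_0,t)$, then $|v_t-v_{t-1}|$ and $|v_t-v_{t-2}|$ are at least $e^{-\beta_t}$.

Each requirement fails with probability at most $Ce^{-\beta_t}$. For the first this is Markov's inequality. For the third it is Lemma 4 with $\nu=1$, conditionally on $\mathcal F_{t-1}$. For the second, the entries of $E_t$ have joint density at most one, and they are bounded by $Ce^{\beta_t}$ when $t$ is calm. Matrices with entries bounded by $w$ and least singular value below $\theta$ have volume at most $C\theta w^{440}$, because some row lies within $\sqrt{21}\,\theta$ of the span of the others.

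By a union bound, all requirements hold with probability at least $1-Ce^{-bn}$. On this event we prove $m_k\le K\beta_k$ for $t_0\le k\le t_1$ by induction.

Assume the bound for all earlier indices. For small $b$ we have $K\beta_{t_0}\le L/3$, so $|s_i|\le\sigma^{2/3}$ for $t_0\le i<k$, and (4) applies. Let $t\le k$ be the latest calm time, and put $\beta=\beta_t$. If $Kb\le\min(1,\gamma/2)$, then
$$|z_j|\le Ce^{K\beta_j}\quad(t_0\le j\le k).\tag{10}$$
In particular, from time $t-n_0$ on, the states and the past inputs are at most $Ce^{K\beta}$ after rescaling. Define
$$X_j=\max(\beta,m_t,\dots,m_{j-1}),\qquad S_j=\sum_{i=t}^j\delta_i,$$
with $X_j=\beta$ for $j\le t$. We claim that, for $t\le j\le k$,
$$\text{Case I:}\quad \delta_j\le X_j+C_0(\beta+j-t),\qquad S_j\le MX_j+C_0(\beta+j-t),\tag{11}$$
$$\text{Case II:}\quad S_j\le3X_j+C_0(\beta+j-t).\tag{12}$$
Both proofs use the following consequence of (6):
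$$e^{2S_j}=\det\Big(G_t+\sum_{i=t}^j\lambda^{t-1-i}\Psi_i\Psi_i^\top\Big)\Big/\det G_t .\tag{13}$$

*Step 2: Proof of (11).* Let $\|f\|_t\le1$. It suffices to show that
$$|f(x_j)|\le\exp\big(X_j+C(\beta+j-t)\big).\tag{14}$$
Indeed, the first bound in (11) then follows from $G_j\succeq\lambda^{j-t}G_t$. The second follows from (13) and $\det(I+P)\le(1+{\rm tr}\,P)^M$ for $P\succeq0$.

The weights of $f$ have norm at most $C\lambda^{-t/2}$, which proves (14) if $t<n_0$. In general this norm is at most $C\sigma^{-2}e^{-\kappa\beta/(2b)}$, which is at most $C\sigma^{-2}e^{-2K\beta}$ for small $b$. With $g=\sigma\nabla f(0)$, it follows that
$$f(\sigma z)=f(0)+g^\top z+O(e^{-2K\beta}|z|^2),\qquad\sigma|g|\le Ce^{-2K\beta}.\tag{15}$$
Write $(\zeta-1)\det(\zeta I-A)=\sum_{a=0}^7\pi_a\zeta^a$ and $B_a=\sum_{a'>a}\pi_{a'}A^{a'-1-a}B$. By (3), (10), (15) and the Cayley–Hamilton theorem,
$$\sum_{a=0}^7\pi_af(x_{i+a})=\sum_{a=0}^6g^\top B_a\hat s_{i+a}+O(1),\qquad t-n_0\le i\le k-7.\tag{16}$$
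Since $B_6=B$ and $B_5=AB+\pi_6B$, the map $g\mapsto(B_a^\top g)_a$ is injective. Moreover, $|f(x_i)|\le\lambda^{-n_0/2}$ for $t-n_0\le i<t$. Applying (16) to the rows of $E_t$ therefore gives $|g|\le Ce^{441\beta}$. Solving the monic recurrence (16) forward from time $t$ gives (14).

*Step 3: Proof of (12).* Let $f=\phi_0\sum_{a=0}^3c_a(\xi/\sigma)^a$ satisfy $\|f\|_t\le1$. Then $\lambda^{t-t_0}\|f\|_{t_0}^2\le1$, while $\lambda^{t-t_0}U\ge\lambda e^{\kappa\beta/b}$. The triangle inequality and (8) yield
$$|c_3|\le Ce^{-\kappa\beta/(6b)}\big(1+|c_0|+|c_1|+|c_2|\big).\tag{17}$$

Suppose first that $t'=t-n_0\ge t_0$. Consider the free response $\bar v_i=\nabla\xi(0)^\top A^iz_{t'}$, and put
$$\rho=e^\beta+\sup_{i\ge6}|\bar v_i|\le Ce^{K\beta}.$$
Since $\sigma e^{2K\beta}\le1$, (3) gives $v_j=\bar v_{j-t'}+O(e^{X_j})$ for $t'\le j\le k$.

The possible sequences $(\bar v_i)_{i\ge6}$ form a finite-dimensional space. A nonzero member tends to zero. It does not vanish eventually, because $A$ is invertible on the range of $A^6$. It therefore takes at least three values. By compactness, $n_0$ can be fixed so that three of the terms with $6\le i<n_0$ are always separated by $c\sup_{i\ge6}|\bar v_i|$.

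Consequently, three of the numbers $v_j$ with $t'+6\le j<t$ are bounded by $C\rho$ and separated by $c\rho e^{-2\beta}$. This follows from the free response when $\rho e^{-\beta}$ exceeds a large constant, and from Step 1 otherwise. At these points $|f|\le C$ and $\phi_0\ge c$. Lagrange interpolation gives
$$|c_a|\rho^a\le Ce^{4\beta}(1+|c_3|\rho^3)\quad(a\le2),\qquad\text{while}\quad|v_j|\le C\rho e^{X_j}\quad(t\le j\le k).\tag{18}$$
If $t<t_0+n_0$, then (18) holds with $\rho=1$, by the definition of $\mathcal S$.

Take $\kappa/(6b)\ge3K+5$. For large $\beta$, (17) and (18) imply $|c_3|\le e^{-3K\beta}$. Hence
$$G_t\succeq c\,{\rm diag}\big(e^{-8\beta},\ e^{-8\beta}\rho^2,\ e^{-8\beta}\rho^4,\ e^{6K\beta}\big).$$
Replacing $G_t$ by this diagonal matrix can only increase (13). Now apply Hadamard's inequality. By (18), coordinate $a\le2$ contributes at most $aX_j+C(\beta+j-t)$ to $S_j$. By (10), the last coordinate contributes at most $C(1+j-t)$. This proves (12).

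*Step 4: Closing the induction.* Fix an integer $n_1>8n_0(MK+C_0)$. Take $n_*$ so large that $\beta\ge bn_*\ge\max(8n_0C_0,2n_1)$, and let $j=\min(k,t+n_1)$. Then $\beta_i\ge\beta/2$ on $[t,j]$.

No time in $(t,k]$ is calm, so $[t,j)$ contains at least $(j-t)/n_0$ loud indices. Each has $\delta_i\ge\beta/4$, by (5). Thus
$$(j-t)\beta/(4n_0)\le(MK+C_0)\beta+C_0(j-t).$$
This forces $j-t<n_1$, so $k-t<n_1$. The error terms in (11) and (12) are therefore at most $2C_0\beta$.

Let $\beta=R_0<R_1<\dots<R_p$ be the distinct values among $X_t,\dots,X_{k+1}$. Put
$$T_i=\sum_{a=1}^i(R_a-\beta/2),\qquad C'=2C_0+3.$$
If $R_i$ is first attained as $m_j$, then $X_j=R_{i-1}$, and (5) gives $T_i\le S_j$. If $p=0$ there is nothing to bound.

In Case I, (11) gives $R_i-R_{i-1}\le C'\beta$ and $T_p\le MR_p+C'\beta$. Therefore
$$R_p^2-\beta^2\le2C'\beta\sum_{i=1}^pR_i\le4C'\beta T_p\le4C'\beta(MR_p+C'\beta).$$

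In Case II, (12) gives $T_1\le C'\beta$ and $T_i\le3(T_{i-1}-T_{i-2})+C'\beta$ for $i\ge2$. We use $3<4$, as in [7]. Whenever $T_i\ge8C'\beta$,
$$\frac{T_i}{T_{i-1}}\le\frac{24}7\Big(1-\frac{T_{i-2}}{T_{i-1}}\Big)\le\min\Big(\frac{24}7,\ \frac67\cdot\frac{T_{i-1}}{T_{i-2}}\Big).$$
These ratios exceed one, so there are at most nine such indices. Hence $T_p\le8\cdot4^9C'\beta$.

In both cases $R_p\le K_0\beta$, with $K_0\ge1$ depending only on $C_0$ and $M$. Choose $K=2K_0$. Then $m_k\le K_0\beta\le K\beta_k$, which completes the induction.

It remains to prove (9). Its first part follows from Step 1, (7) and (10), provided $4dKb\le\kappa$. For the second part, take $k=t_1$. Then $\beta\le b(n+n_1)$ and $\|f\|_t\le\lambda^{-n_1/2}\|f\|_{t_1}$. In Case II, Step 3 bounds all coefficients of $f$. In Case I, use the bound on the weights if $t<n_0$. Otherwise use (15) with the bounds on $g$, $f(x_{t-1})$ and $z_{t-1}$. ∎

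### B. The Burst

**Lemma 6.** With probability at least $c\,\mathbb P(\mathcal S)$, a burst occurs in $[t_0,\ k_*+C\log L]$.

*Proof.* Fix $n$ so that the event of Lemma 5 has conditional probability at least $1/2$. Put $t=t_1+2M+1$, which is a $\mathcal G_{t_0}$-measurable time.

*Step 1: Preparation.* Choose fixed points $z^1,\dots,z^M$ for which $(\psi_a^0(z^j))$ is nonsingular. Since $[B\ \ AB]$ is invertible, bounded inputs steer the linearization from $z_{t_1}$ through $z^j$ at the times $t_1+2j$. A final input $\hat s_{t-1}$ makes the active leading forms at $z_t$ as large as desired, because they are not all zero on the range of $B$.

Require each $\hat s_i$, $t_1\le i<t$, to lie within a small fixed distance of its prescribed value, and require $|\epsilon_i|\le\sigma$. While these requirements hold, (5) and (9) keep $z_i$, $Y_i$, $\ell_i$ and $\mu_i(x_i)/\sigma$ bounded. Each requirement thus has conditional probability at least $c$. The nonlinear terms in (3) are $o(1)$ after rescaling. By (7), the matrix with columns $\Psi_{t_1+2j}$ then has a bounded inverse.

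Let $g$ be a coefficient vector supported on the active coordinates. Then $|G_tg|\le C|g|$. The contribution of the data is bounded by (9). The remaining term $\lambda^{t-t_0}G_{t_0}g$ equals $\varsigma\lambda^t\sigma^{-4}g$ in Case I. In Case II it has norm at most $C\lambda^{t-t_0}U|g|$. Both are at most $C|g|$, since $t\ge k_*-n$.

There are consequently labels $\eta$, supported in $[t_1,t)$, with
$$\sum_{i<t}\lambda^{t-1-i}\Psi_i\eta_i=G_tg,\qquad|\eta|\le C|g|.$$
Since $|\mu_i^\eta(x_i)|\le\sqrt{\ell_i}\,|\eta|$, they satisfy
$$\mu_t^\eta=g^\top\Psi,\qquad\mathcal E_t(\eta)\le C_1|g|^2.\tag{19}$$
The constant $C_1$ does not depend on the final input.

Let $\mathcal A\in\mathcal G_t$ be the event that $q_0>0$, $|x_t|\le r$ and $|h_t|\ge H$ at time $t$, and that (19) is solvable for every active $g$. We have shown that $\mathbb P(\mathcal A)\ge c_H\,\mathbb P(\mathcal S)$ for each fixed $H$, with $c_H>0$.

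*Step 2: A variance bound.* On $\mathcal A$, extend $\eta$ by $\eta_i=g^\top\Psi_i$ for $i\ge t$. All later innovations in (2) vanish, so the estimate remains $g^\top\Psi$. Define
$$\Gamma_k=I+\sum_{t\le i<k}h_ih_i^\top,\qquad D_k=\tfrac12\log\det\Gamma_{k+1},$$
with $D_k=0$ for $k<t$. Maximizing over $g$ in Lemma 3 gives, for $k\ge t$,
$$\nu_k^2\ge c\,\big(1+h_k^\top\Gamma_k^{-1}h_k\big)=c\,e^{2(D_k-D_{k-1})}.\tag{20}$$

*Step 3: Growth.* We now use the determinant method of [8]. Put $\theta_k=\theta_*4^{-(k-t)}$.

In Case I, choose a $\mathcal G_k$-measurable unit vector $g_k\in\mathbb R^4$ orthogonal to $h_k,h_{k-1},h_{k-2}$. Call step $k$ *good* if $|g_k^\top h_{k+1}|\ge\theta_k\nu_k^2$. In Case II, call it good if $v_{k+1}$ is at distance at least $\theta_k\nu_k$ from each of $0,v_k,v_{k-1}$.

By Lemmas 3 and 4, the conditional probability on $\mathcal A$ that some step $k\ge t$ is not good, with no burst in $[t,k]$, is at most $C\sum_k\sqrt{\theta_k}$. Fix $\theta_*<1$ so that this is at most $1/2$. We work on the complementary event.

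Suppose there is no burst in $[t,k]$. By the Cauchy–Binet formula, $\det\Gamma_{k+2}$ is at least the Gram determinant of the last $j$ vectors among $h_{t+1},\dots,h_{k+1}$.

In Case I, take $j=\min(4,k+1-t)$. The distance of $h_{i+1}$ from the span of the preceding selected vectors is at least $|g_i^\top h_{i+1}|$. By (20),
$$D_{k+1}\ge2(D_k-D_{k-4})-C_2(k-t+1).$$

In Case II, take $j=\min(3,k+1-t)$ and the minor formed by the $j$ highest powers. Its modulus is at least
$$c\prod_i|v_i|^{4-j}\prod_{i<i'}|v_{i'}-v_i|.$$
Assign each factor to the latest point occurring in it. From the newest point backwards, the points receive three, two and one factors. By (20),
$$D_{k+1}\ge3D_k-D_{k-1}-D_{k-2}-D_{k-3}-C_2(k-t+1).$$

If $D_i\ge\frac32D_{i-1}$ for all $i\le k$, then both right-hand sides are at least $\frac{43}{27}D_k-C_2(k-t+1)$. Now $\frac{43}{27}>\frac32$, $D_t\ge\log H$, and $C_2$ does not depend on $H$. For a large fixed $H$, induction therefore gives $D_{k+1}\ge\frac32D_k$ until a burst occurs.

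On the other hand, $|h_i|\le C\sigma^{-3}$ always, so $D_k\le CL+C\log(k-t+2)$. A burst must thus occur within $C\log L$ steps after $t$. ∎

### C. Time to the First Failure

**Theorem 1.** Let Assumption 1 and Conditions 1 and 2 hold, and let $k_*=\lceil4\log(1/\sigma)/\log(1/\lambda)\rceil$.

(a) For every $n\ge1$, with probability at least $1-Ce^{-cn}$, one has $|s_k|+p_k\le C\sigma^{2/3}$ for all $k<k_*-n$.

(b) With probability at least $c$, some period $k\le k_*+C\log\log(1/\sigma)$ is a burst and has $p_k\ge p_*$.

(c) Every neighborhood of $0$ contains a fixed point $x^\circ$ such that $\mathbb P\{|\mu_t(x^\circ)|\ge c/\sigma\}\ge c$ at a deterministic time $t=k_*+O(1)$. Here $c$ may depend on $x^\circ$.

*Proof.* Part (a) follows from Lemma 5, (4), and the local bound $p_k\le C(|x_k|+|s_k|)$. Part (b) follows from Lemma 6 and Lemma 2(b).

For (c), choose $x^\circ$ at which some active $\psi_a$ is nonzero. On the event $\mathcal A$ of Lemma 6, (19) and Lemma 3 show that each coordinate of $\mu_t(x^\circ)$ is conditionally Gaussian with variance at least $\sigma^2(\sigma^{-2}\psi_a(x^\circ))^2/C_1$. ∎

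**Remark 1.** Large noise values are not responsible. Clipping $w_k$ and $\epsilon_k$ at $\sigma L$ changes the trajectory up to this horizon with probability $o(1)$.

**Remark 2.** The regression error bound in [1, Proposition 1] grows at most polylogarithmically in $1/\sigma$ on this horizon. The function to be learnt is zero and the labels are i.i.d. Gaussian, yet by (c) the error is of order at least $1/\sigma$ with fixed probability. For the loop (1)–(2), that bound therefore fails at confidence levels close to one. By (b), no pointing error bound that vanishes with $\sigma$ holds throughout this horizon with probability tending to one.

### D. Long-Run Performance

The next bound uses the standard log-determinant argument; see [15].

**Theorem 2.** Under Assumption 1, for any $M$ inducing points, as $\sigma\to0$,
$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb P\{|s_k|>r\}\le(1+o(1))\frac{M\log(1/\lambda)}{2\log(1/\sigma)}.$$

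*Proof.* Since $\Phi_n\preceq CI$, (6) gives
$$\sum_{k<n}\delta_k\le\tfrac12M\kappa n+C.\tag{21}$$
By (5), a burst requires either $N_k>L$, which has probability at most $C/L^2$, or $\delta_k>L-\log(L/r)$. The number of indices of the second kind is bounded by (21). ∎

**Theorem 3.** Let Assumption 1 and Conditions 1 and 3 hold. Let the spectral radius of $A$ be below $\lambda^2$, and take $\gamma>2\kappa$ in Lemma 2. Then
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}\mathbb P\{p_k\ge p_*\}\ge\frac c{\log(1/\sigma)}.\tag{22}$$
In particular, the long-run average of $\mathbb Ep_k^2$ is at least $c/\log(1/\sigma)$. For the linearized plant $x_{k+1}=Ax_k+Bs_k$, (22) holds with the event $\{|s_k|>r\}$ in place of $\{p_k\ge p_*\}$, so the order in Theorem 2 is attained.

*Proof.* Choose $\gamma'\in(2\kappa,\gamma)$. Let $\mathcal U_t$ be the event that $\delta_i\le\gamma'(t-i)$ for all $i<t$. Each index $i$ violates this inequality for at most $\delta_i/\gamma'$ values of $t$. By (21) with $M=4$,
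$$\liminf_{n\to\infty}\frac1n\sum_{t<n}\mathbb P(\mathcal U_t)\ge\pi_*:=1-2\kappa/\gamma'>0 .$$

Put $Z_t=\sum_{i<t}e^{-\gamma(t-1-i)}|\hat s_i|$. On $\mathcal U_t$, (5) gives $Z_t\le C\sum_{i<t}e^{-(\gamma-\gamma')(t-i)}N_i$. Hence
$$\mathbb P(\mathcal U_t\cap\{Z_t+Y_t>R'\})\le C/R'.$$

Let $\mathcal R_t$ be the event that all periods in $[t-\lceil L/\gamma\rceil-4,\ t]$ are regular. On $\mathcal R_t$, (4) gives $|z_{t-j}|\le C(1+Z_t)$ for $0\le j\le4$. By Lemma 4, the probability that $\mathcal R_t$ holds and two of $v_{t-4},\dots,v_{t-1}$ are closer than $\theta$ is at most $C\theta$. Four bounded, separated values give $G_t\succeq cI$, by the Vandermonde determinant.

Choose $R'$ large, $\theta$ small, and then $R$ large. Writing $\mathcal S_t$ for the starting event with $t_0=t$, we obtain
$$\mathbb P(\mathcal U_t)\le\mathbb P(\mathcal R_t^c)+\mathbb P(\mathcal S_t)+\pi_*/2 .\tag{23}$$
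By Lemma 6, a burst occurs in $[t,t+CL]$ with probability at least $c\,\mathbb P(\mathcal S_t)$. A union bound now gives
$$\sum_{|k-t|\le CL}\mathbb P\{k\text{ is irregular}\}\ge c\,\big(\mathbb P(\mathcal U_t)-\pi_*/2\big).$$
Averaging over $t$ and applying Lemma 2(b) proves (22).

For the linearized plant, (4) holds globally. The event $Z_t\le R'$ then bounds the last five rescaled states and the inputs between them, so $\mathcal R_t$ is not needed. Thus (23) holds without the term $\mathbb P(\mathcal R_t^c)$, and the same averaging counts bursts. ∎

## V. CONSEQUENCES FOR DESIGN

### A. Range of the Conditions

For gains $\zeta_{\rm p}(0)=k_{\rm p}J$ and $\zeta_{\rm d}(0)=k_{\rm d}J$, the Jury test shows that $A$ is stable exactly when $0<k_{\rm p}T_{\rm s}/4<k_{\rm d}<2/T_{\rm s}$. This includes the nominal values $k_{\rm p}=0.02$, $k_{\rm d}=0.05$ and $T_{\rm s}=0.1$ s of [1]. Lemma 1 covers the dictionary size $M=50$ used there. For $\lambda=0.99$ at 10 Hz, a tenfold reduction of both noises postpones $k_*$ by only about 92 s.

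The spectral hypothesis of Theorem 3 holds for any stable $A$ when $\lambda$ is close to one. It holds for every $\lambda$ under the deadbeat gains $k_{\rm p}=2/T_{\rm s}^2$ and $k_{\rm d}=3/(2T_{\rm s})$.

### B. A Modification That Removes the Bursts

The bursts come from extrapolation to a state whose label has not yet arrived. A known remedy is the discounted Vovk–Azoury–Warmuth forecaster [16], which first makes a provisional update with a guessed label. With the guess $y_{k-1}$, where $y_{-1}=0$, it replaces $\mu_k(x_k)$ in (1) by
$$\bar\mu_k=\frac{\mu_k(x_k)+\ell_ky_{k-1}}{1+\ell_k}.$$
By the first bound in (5), the uncompensated acceleration is then at most $2\sigma N_k$. Jensen's inequality gives $\sup_k\mathbb E\exp(cN_k^2)\le C$. Under Assumption 1, the burst probability per period thus returns to $Ce^{-c/\sigma^2}$, at the cost of one additional quadratic form. For the same reason, the lower bounds do not apply to an implementation that pairs the latest label with the current state before predicting.

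## VI. CONCLUSION

This paper has shown that the pointing guarantees of the causal, state-dependent ROSGP loop (1)–(2) cannot in general be made proportional to the noise, even with an exact model and a start at the set point. For generic dictionaries with at least eleven points, the earliest time at which failure has nonvanishing probability is $(4+o(1))\log(1/\sigma)/\log(1/\lambda)$. For four equally spaced points on a rate axis and a sufficiently fast PD loop, the long-run mean square peak error is at least of order $1/\log(1/\sigma)$.

The results are asymptotic. The constants have not been evaluated and may be very small, and no simulation is reported. Kernels that depend on the commanded torque are not covered. It remains open whether (22) holds for generic dictionaries, and whether the probability in Theorem 1(b) tends to one.
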